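# Cross-Sectional and Longitudinal Conformal Coverage with Finite Prediction Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a panel of $n$ exchangeable time series, one would like prediction intervals that are valid at every round, cover each series at the nominal rate over time, and are never infinite. We determine how far these three requirements are compatible when nothing is assumed about the dynamics or the size of the scores. We propose Balanced Rank Conformal prediction (BRC), whose threshold is always the current score of a peer and whose miscoverage probability is exactly $a$ at every round. On every sample path, the $j$-th worst-covered series has miscoverage at most $a/(1-(1-a)^j)+O(1/n+1/T)$ after $T$ rounds, and this profile is optimal among symmetric procedures. We also identify the minimax probability that the target's time-averaged miscoverage exceeds $\alpha$. If per-round miscoverage must lie in $[\alpha-\Delta,\alpha]$, with $3/n\le\Delta\to0$, this probability is
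$$(1+o(1))\,\frac{\log(1/\Delta)}{n\log(1/(1-\alpha))}.$$
BRC attains it, and the lower bound holds for randomized procedures and independent series. Under persistent unit heterogeneity and arbitrary common shocks, BRC also approaches the unit-specific oracle intervals.

## 1 Introduction

A prediction interval for panel data can be judged along two axes. *Cross-sectional* coverage asks that, at a fixed round, it cover a randomly chosen unit with probability $1-\alpha$. *Longitudinal* coverage asks that, for a fixed unit, it cover a fraction $1-\alpha$ of the rounds. Split conformal prediction across exchangeable units gives the first guarantee, but it can miss the same patient or household every day.

Lin et al. (2022a,b) formulated the problem of achieving both, and obtained longitudinal coverage by allowing infinite intervals. Batra et al. (2023) set the goal of achieving both with finite intervals, and obtained asymptotic guarantees through a fitted quantile regression. To our knowledge, it has remained open whether finite-sample cross-sectional validity, longitudinal coverage and finite width can be combined under exchangeability alone.

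We answer this question with *Balanced Rank Conformal prediction* (BRC) and a matching lower bound. BRC records the past misses of every unit, calibration units included. At each round it distributes a fixed budget of misses, favoring units with a high current rank and few past misses. The highest-ranked unit always receives a miss and the lowest-ranked unit never does. The prediction set consists of the responses for which the target would not receive one.

Three difficulties arise. First, adapting the target's level to its own history breaks the symmetry behind finite-sample validity, so the whole panel has to be adapted. Second, a finite interval can be missed at every round, so no guarantee can hold for all units. However, only one unit per round can exceed all of its peers, and we use this to count the exceptions. Third, a lower bound for randomized procedures must use data that cannot react to the procedure's misses.

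We make three contributions.

**Method.** BRC has exact cross-sectional validity, and its threshold is always a peer score (Theorem 5.1). It approaches the oracle intervals in a nonparametric model with unit effects and common shocks (Theorem 5.8).

**Longitudinal guarantee.** We bound the miscoverage of the $j$-th worst unit for every $j$, every horizon and every array of scores (Theorem 5.3).

**Optimality.** Almost-sure long-run coverage is impossible with finite intervals (Proposition 5.2). At a given large horizon, the smallest achievable failure probability has order $\log(1/\Delta)/n$, and we determine its leading constant (Theorem 5.6).

## 2 Related Work

**Conformal prediction for panels.** Calibration across exchangeable units gives finite-sample validity at each round (Stankevičiūtė et al., 2021; Lin et al., 2022a; Liu and Xu, 2026). The error-based method TQA-E of Lin et al. (2022b) adds long-run coverage by adapting the target's level, and it relies on infinite intervals. LPCI (Batra et al., 2023) has finite width, but both of its guarantees are asymptotic.

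Tu and Giesecke (2026) cap an adaptive threshold at the largest peer score, so that a capped target misses only when it exceeds all its peers. We use the same cap. They prove long-run coverage by assuming that this event has conditional probability uniformly below $\alpha$, and their per-round bound involves the random adaptive level and a mismatch term. We need no such assumption and obtain an exact level. They also handle missing target feedback, which we do not.

When complete calibration trajectories are available in advance, one can instead calibrate whole paths (Zhou et al., 2024). Our peers evolve alongside the target, and our lower bounds concern procedures that cannot see their future.

**Online conformal prediction.** For a single series, adaptive conformal inference (Gibbs and Candès, 2021) achieves pathwise long-run coverage using infinite sets. Quantile tracking (Angelopoulos et al., 2023) avoids them when scores are bounded. Gui et al. (2026) and Liang et al. (2026) study what long-run coverage costs in training-conditional accuracy on i.i.d. data. The cost we study comes instead from requiring finite sets.

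**Balancing by counts.** Selecting the top few items after a load-dependent offset is used to route tokens in mixtures of experts (Wang et al., 2024; Han and Zhong, 2025). BRC applies a rule of this kind to ranks and inverts it as in full conformal prediction (Vovk et al., 2005). Our counting argument is similar in spirit to analyses of cup games (Dietz and Sleator, 1987).

## 3 Problem Formulation

Units $i=1,\dots,n$ produce pairs $(X_{i,t},Y_{i,t})$ at rounds $t=1,2,\dots$. Unit $n$ is the target and the others are its peers. A fixed score function gives $s_{i,t}=\hat s(X_{i,t},Y_{i,t})$, for example an absolute residual. We assume that the scores within a round are distinct, which an independent continuous perturbation ensures.

A panel is *exchangeable*, or *i.i.d.*, if its $n$ trajectories are. Neither condition restricts dependence or drift over time.

**Procedures.** At round $t$, a procedure sees all earlier rounds, the peers' round-$t$ data, $X_{n,t}$, and an independent random seed. It returns a measurable threshold $q_t\in[-\infty,\infty]$ and the set
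$$C_t=\{y:\hat s(X_{n,t},y)\le q_t\}.$$
It is *finite* if $q_t<\infty$ always. It is *symmetric* if it ignores the seed and the order of the peer trajectories. Write
$$e_t:=\mathbf 1\{s_{n,t}>q_t\},\qquad L_T:=\frac1T\sum_{t\le T}e_t .$$
A symmetric procedure can be run with any unit $i$ as the target, and we then write $e_{i,t}$ and $L_{i,T}$. Let $L_{[j],T}$ be the $j$-th largest of $L_{1,T},\dots,L_{n,T}$.

**Coverage goals.** A procedure is *$(\alpha,\Delta)$-valid* if
$$\alpha-\Delta\le\mathbb P(e_t=1)\le\alpha\quad\text{for every $t$ and every exchangeable panel.}\tag{1}$$
The left inequality rules out needlessly conservative procedures. Split conformal prediction satisfies (1) with $\Delta=1/n$. The *longitudinal risk* of a procedure is
$$\mathrm{Risk}:=\sup_{\delta>0}\ \limsup_{T\to\infty}\ \sup_{\mathbb P\text{ exchangeable}}\ \mathbb P(L_T>\alpha+\delta).\tag{2}$$
Let $\mathrm{Risk}^*(n,\alpha,\Delta)$ be its infimum over finite $(\alpha,\Delta)$-valid procedures.

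Split conformal prediction has risk at least $\lfloor\alpha n\rfloor/n$: if the units keep their order, the top $\lfloor\alpha n\rfloor$ are always missed. The question is whether the optimal risk vanishes as the panel grows, and how fast.

## 4 The BRC Algorithm

BRC has two integer parameters, a budget $2\le m\le n-2$ and an inverse step size $w\ge1$. Put
$$a:=m/n,\qquad \bar a:=(m+1)/n .$$
Its state is a count $M_{i,t}$ for each unit, with $M_{i,0}=0$.

**Flagging rule.** Given all $n$ scores of round $t$, let $r_{i,t}\in\{1,\dots,n\}$ be their ranks in increasing order. The unit of rank $n$ is the *top* unit, the unit of rank $1$ is the *bottom* unit, and the others are *interior*. The priority of unit $i$ is
$$\frac{r_{i,t}}n-\frac{M_{i,t-1}}w .\tag{3}$$
The rule flags the top unit and the $m-1$ interior units of highest priority, breaking ties in favor of the higher rank.

**Conformal inversion.** The target's score is unknown at prediction time, but it affects the flags only through its rank. Its flag is nondecreasing in that rank (Lemma A.1), so the unflagged ranks determine a threshold.

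> **Algorithm 1 (BRC).** For $t=1,2,\dots$:
> 1. Sort the peers' scores as $z_1<\dots<z_{n-1}$.
> 2. Find the largest $k$ such that the target would be unflagged if inserted at rank $k$.
> 3. Output $q_t=z_k$.
> 4. Observe $s_{n,t}$, apply the flagging rule, and add one to the count of each flagged unit.

With binary search in step 2, a round takes $O(n\log n)$ time, and the memory is $n$ counters.

## 5 Theoretical Guarantees

We treat the two kinds of coverage, then optimality, then efficiency. The proofs are collected in Appendix A.

### 5.1 Cross-sectional coverage

**Theorem 5.1.** *BRC is symmetric, and $q_t$ is always one of the peers' round-$t$ scores. On every exchangeable panel, $\mathbb P(e_t=1)=a$ for every $t$.*

For the absolute residual score, every BRC interval is therefore nonempty and bounded.

### 5.2 Longitudinal coverage

If trivial sets were allowed, we could flag the $m$ highest priorities among all units. The level would still be exactly $a$. By (3), a difference $M_{i,t}-M_{k,t}$ could then increase only while it is below $w$, so every unit would satisfy $|L_{i,T}-a|\le w/T$. No finite procedure has a guarantee of this form.

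**Proposition 5.2.** *For every finite procedure there is an i.i.d. panel on which $\limsup_{T\to\infty}L_T=1$ almost surely.*

This is why (2) takes the probability at each horizon separately. Every unit can be badly covered at some time, but BRC ensures that few are badly covered at the same time. Define
$$\psi_j(x):=\frac{x}{1-(1-x)^j},\qquad 0<x<1 .$$

**Theorem 5.3.** *For every array of scores, every $T\ge1$ and every $j\le n$, BRC satisfies*
$$L_{[j],T}\le\psi_j(\bar a)+\frac{2w}T\tag{4}$$
*and*
$$\sum_{i=1}^n\Bigl(L_{i,T}-\bar a-\frac{2w}T\Bigr)_+\le1 .\tag{5}$$

The theorem is deterministic and does not use exchangeability. The excess $\psi_j(\bar a)-\bar a$ decays geometrically in $j$. By (5), the mean miscoverage of the $k$ worst-covered units is at most $\bar a+2w/T+1/k$. This is a distribution-free guarantee for the *tail coverage* by which panel methods are compared empirically.

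**Corollary 5.4.** *Let $\bar a<\alpha<1$. On every exchangeable panel and for every $T\ge1$, BRC satisfies*
$$\mathbb P\Bigl(L_T>\alpha+\frac{2w}T\Bigr)\le\frac{\log\bigl(\alpha/(\alpha-\bar a)\bigr)}{n\log\bigl(1/(1-\bar a)\bigr)} .\tag{6}$$

For example, take $n=1000$ and $m=90$. Coverage at each round is exactly $91\%$, and at any horizon at most $25$ units have miscoverage above $0.1+2w/T$.

### 5.3 Optimality

The profile (4) cannot be substantially improved by a symmetric procedure, even one designed for a particular $j$ and $T$.

**Proposition 5.5.** *Suppose a finite symmetric procedure has $\mathbb P(e_t=1)\ge m/n$ for every $t$ and every exchangeable panel. For every $1\le j<m$ and $T\ge1$, there is an array of scores on which*
$$L_{[j],T}\ge\psi_j\Bigl(\frac{m-j}n\Bigr)-\frac1T\ \ge\ \psi_j(\bar a)-\frac{j+1}n-\frac1T .$$

Our main result removes the symmetry requirement and determines the minimax risk.

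**Theorem 5.6.** *Fix $\alpha\in(0,1)$, and let $\Delta=\Delta_n$ satisfy $\Delta\ge3/n$ and $\Delta\to0$. As $n\to\infty$,*
$$\mathrm{Risk}^*(n,\alpha,\Delta)=(1+o(1))\,\frac{\log(1/\Delta)}{n\log\bigl(1/(1-\alpha)\bigr)} .$$
*BRC with $m=\lceil(\alpha-\Delta)n\rceil$ and any fixed $w$ attains the upper bound. The lower bound holds even if (1) and (2) range only over i.i.d. panels.*

At $\Delta=3/n$, cross-sectional coverage is essentially as tight as for split conformal prediction. The optimal risk is then asymptotic to $\log n/(n\log(1/(1-\alpha)))$, whereas it is zero if trivial sets are allowed. The logarithm appears because an adversary can attack successive units for geometrically shrinking periods before the horizon.

### 5.4 Agreement with the oracle

Coverage guarantees alone do not exclude a procedure that alternates between very wide and very narrow intervals. We show that BRC learns the appropriate interval for each unit when the heterogeneity is persistent.

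**Assumption 5.7 (Unit effects and common shocks).** The scores are $s_{i,t}=g_t(\xi_{i,t})$ for arbitrary strictly increasing functions $g_t$. The $\xi_{i,t}$ are independent, and $\xi_{i,t}$ has a continuous distribution function $F_i$. With $\bar F:=n^{-1}\sum_iF_i$, there is $\kappa\ge1$ such that $dF_i\le\kappa\,d\bar F$ for all $i$.

The oracle knows $F_i$ and $g_t$ and uses the threshold $g_t(F_i^{-1}(1-a))$. Let $e^*_{i,t}$ be its miss indicator.

**Theorem 5.8.** *Suppose Assumption 5.7 holds and $4\kappa\le m\le n/2$. Then BRC satisfies*
$$\frac1{nT}\sum_{i\le n}\sum_{t\le T}\mathbb P(e_{i,t}\ne e^*_{i,t})\le\sqrt{\kappa\Bigl(\frac{2w}T+\frac1{2w}+\frac{16}{\sqrt n}\Bigr)} .$$

The left side is the average probability of the symmetric difference between the BRC set and the oracle set. For fixed $\kappa$ and $w\asymp\sqrt T$, it is $O(T^{-1/4}+n^{-1/4})$. We do not claim that this rate is optimal. None of the coverage results uses Assumption 5.7.

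## References

- Angelopoulos, A. N., Candès, E. J., and Tibshirani, R. J. (2023). Conformal PID control for time series prediction. *NeurIPS*.
- Batra, D., Mercuri, S., and Khraishi, R. (2023). Conformal predictions for longitudinal data. arXiv:2310.02863.
- Dietz, P., and Sleator, D. (1987). Two algorithms for maintaining order in a list. *STOC*.
- Gibbs, I., and Candès, E. J. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Gui, Y., Barber, R. F., and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.
- Han, X. Y., and Zhong, Y. (2025). A theoretical framework for auxiliary-loss-free load balancing of sparse mixture-of-experts in large-scale AI models. arXiv:2512.03915.
- Liang, J., Ren, Z., and Chen, Y. (2026). Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565.
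- Lin, Z., Trivedi, S., and Sun, J. (2022a). Conformal prediction intervals with temporal dependence. arXiv:2205.12940.
- Lin, Z., Trivedi, S., and Sun, J. (2022b). Conformal prediction with temporal quantile adjustments. *NeurIPS*. arXiv:2205.09940.
- Liu, Z., and Xu, Y. (2026). Unit-level conformal inference for panel counterfactuals. arXiv:2611.19209.
- Stankevičiūtė, K., Alaa, A. M., and van der Schaar, M. (2021). Conformal time-series forecasting. *NeurIPS*.
- Tu, D., and Giesecke, K. (2026). Online conformal prediction for non-exchangeable panel data. arXiv:2605.17705.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wang, L., Gao, H., Zhao, C., Sun, X., and Dai, D. (2024). Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664.
- Zhou, Y., Lindemann, L., and Sesia, M. (2024). Conformalized adaptive forecasting of heterogeneous trajectories. *ICML*.

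## Appendix A: Proofs

**Conventions.** Logarithms are natural. In the lower bounds, covariates are constant and the responses are nonnegative and equal to their scores. This corresponds to the absolute residual score with the zero predictor.

### A.1 Cross-sectional coverage

**Lemma A.1.** *Fix the counts and the peers' scores at round $t$. The target's flag is a nondecreasing function of its rank $r$, equal to $0$ at $r=1$ and to $1$ at $r=n$. Consequently, the target is flagged if and only if $s_{n,t}>q_t$.*

*Proof.* The target's rank determines all the ranks and hence all the flags. The values at $r=1$ and $r=n$ follow from the rule.

For $2\le r\le n-2$, moving the target from rank $r$ to $r+1$ exchanges its rank with that of an interior peer. The set of interior units is unchanged. The target's priority rises, that peer's falls, and the others stay fixed. So a flagged target remains flagged.

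The index in step 2 therefore satisfies $1\le k\le n-1$. The target is flagged exactly when $r>k$, that is, when $s_{n,t}>z_k$. ∎

*Proof of Theorem 5.1.* The flagging rule does not use unit labels. By induction on $t$, permuting the trajectories permutes the flags and counts in the same way, so BRC is symmetric. By Lemma A.1, its threshold is a peer score, $e_{i,t}$ is the flag of unit $i$, and $M_{i,T}=TL_{i,T}$.

On an exchangeable panel, $(e_{i,t})_{i\le n}$ is an exchangeable vector with sum $m$. Each coordinate thus has mean $m/n$. ∎

### A.2 Longitudinal coverage

#### A.2.1 Proof of Proposition 5.2

For $k\ge2$, let phase $k$ consist of the rounds in $((k-1)!,k!]$. Each unit is active in each phase independently with probability $1/2$. Its score at round $t$ is an independent $\mathrm{Unif}(0,1)$ variable, plus a constant $B_t\ge0$ if it is active. The trajectories are i.i.d.

Let $A_k$ be the event that the target is the only active unit in phase $k$. On $A_k$, for $t$ in that phase, the input to $q_t$ involves only the constants $B_{t'}$ with $t'<t$. Since $q_t<\infty$, we can choose the constants successively so that
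$$\mathbb P(A_k,\ q_t\ge B_t)\le2^{-t}.$$

By the first Borel–Cantelli lemma, only finitely many of these events occur. The $A_k$ are independent and have probability $2^{-n}$, so infinitely many of them occur. Almost surely, then, the target is missed throughout phase $k$ for infinitely many $k$. For each such $k$, $L_{k!}\ge1-1/k$. ∎

#### A.2.2 Two lemmas on the counts

Let $W_t$ be the $(m+1)$-th smallest of $M_{1,t},\dots,M_{n,t}$. Each count increases by $0$ or $1$ per round, so $W_t-W_{t-1}\in\{0,1\}$. The centered priorities
$$\pi_{i,t}:=\frac{r_{i,t}}n-\frac{M_{i,t-1}-W_{t-1}}w$$
order the units in the same way as (3).

**Lemma A.2.** *At every round:*

*(a) every flagged interior unit has $\pi_{i,t}>0$;*

*(b) at most one unflagged unit has $\pi_{i,t}>1$.*

*Proof.* (a) At least $m+1$ units have count at most $W_{t-1}$, and hence positive centered priority. Suppose an interior unit $i$ with $\pi_{i,t}\le0$ is flagged. Then all of those units are flagged too, except possibly the bottom unit. Together with $i$, this gives at least $m+1$ flags, a contradiction.

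(b) Suppose two unflagged units have centered priority above $1$. At least one of them is interior, so the $m-1$ flagged interior units also have centered priority above $1$. All these $m+1$ units have count strictly below $W_{t-1}$, contradicting its definition. ∎

The next lemma shows that a unit with too many past misses is flagged only when it is the top unit.

**Lemma A.3.** *If unit $i$ is flagged as an interior unit at round $t$, then $M_{i,t}\le\bar at+2w$.*

*Proof.* Let $\Lambda_t:=\sum_k(W_t-w-M_{k,t})_+$, so that $\Lambda_0=0$. Consider how its terms change at round $t$.

- The term of a flagged unit does not increase.
- An unflagged unit with $\pi_{k,t}\le1$ has $W_{t-1}-M_{k,t-1}<w$. By integrality, its new term is zero.
- By Lemma A.2(b), at most one unit remains, and its term increases by at most one.

Thus $\Lambda_t\le t$. Since $\sum_kM_{k,t}=mt$, we get $n(W_t-w)-mt\le t$, that is, $W_t\le\bar at+w$.

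By Lemma A.2(a), $M_{i,t-1}<W_{t-1}+w$. Integrality gives $M_{i,t}\le W_{t-1}+w\le\bar at+2w$. ∎

#### A.2.3 Proofs of Theorem 5.3 and Corollary 5.4

*Proof of Theorem 5.3.* Let $\tau_i$ be the last round up to $T$ at which unit $i$ is flagged as an interior unit, with $\tau_i=0$ if there is none. Put $x_i:=T-\tau_i$, and let $N_i$ be the number of rounds in $(\tau_i,T]$ at which $i$ is the top unit. Lemma A.3 gives
$$M_{i,T}\le\bar a(T-x_i)+2w+N_i .\tag{7}$$
Each round has one top unit, so $\sum_iN_i\le T$. This proves (5).

For (4), put $E:=TL_{[j],T}-\bar aT-2w$. We may assume $E>0$, because $\psi_j(\bar a)\ge\bar a$. Label $j$ units with the largest counts as $1,\dots,j$, in such a way that $x_1\le\dots\le x_j$. By (7),
$$N_k\ge E+\bar ax_k\qquad(k\le j).$$

Let $S_k:=N_1+\dots+N_k$ and $S_0:=0$. The rounds counted by $S_k$ are distinct and lie among the last $x_k$ rounds, so $S_k\le x_k\le T$. Therefore $S_k\ge S_{k-1}+E+\bar aS_k$, which rearranges to
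$$(1-\bar a)\Bigl(S_k+\frac E{\bar a}\Bigr)\ge S_{k-1}+\frac E{\bar a}.$$
Iterating gives $(1-\bar a)^j(T+E/\bar a)\ge E/\bar a$. Hence
$$\frac ET\le\frac{\bar a(1-\bar a)^j}{1-(1-\bar a)^j}=\psi_j(\bar a)-\bar a .\qquad∎$$

*Proof of Corollary 5.4.* If $j\ge1$ units have $L_{i,T}>\alpha+2w/T$, then (4) gives $\psi_j(\bar a)>\alpha$. Equivalently, $(1-\bar a)^j>(\alpha-\bar a)/\alpha$. The number of such units is therefore at most $n$ times the right side of (6). On an exchangeable panel, the vector $(L_{i,T})_{i\le n}$ is exchangeable, and (6) follows by taking expectations. ∎

### A.3 Optimality

#### A.3.1 Proof of Proposition 5.5

Permuting the rows of a fixed array uniformly at random gives an exchangeable panel. By symmetry and the hypothesis, $\sum_ie_{i,t}\ge m$ at every round of every array. Thresholds do not depend on future rounds, so this also holds for an array constructed round by round.

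We can force any chosen unit to be missed at a given round. Give the other units the scores $1,\dots,n-1$, compute the chosen unit's threshold $q<\infty$, and give it the score $\max\{q,n-1\}+1$.

Put $a':=(m-j)/n$ and $\theta:=\psi_j(a')$. Define
$$\tau_0:=0,\qquad \tau_k:=(1-a')\tau_{k-1}+\theta T,\qquad t_k:=\lfloor\tau_k\rfloor .$$
Then $\tau_k=\theta T(1-(1-a')^k)/a'$ is increasing in $k$, and $\tau_j=T$.

We choose distinct units $i_1,\dots,i_j$ in turn. Through round $t_{k-1}$, the $k-1$ units already chosen account for at most $(k-1)t_{k-1}$ misses. Some other unit $i_k$ therefore has at least $a't_{k-1}$ misses. Force it to be missed at every round in $(t_{k-1},t_k]$. Its total is then at least
$$a't_{k-1}+t_k-t_{k-1}\ge\tau_k-1-(1-a')\tau_{k-1}=\theta T-1 .$$
This proves the first inequality.

For the second, the function $(1-x)^{-j}-1$ is convex and vanishes at zero. Hence $\psi_j(x)-x=x/((1-x)^{-j}-1)$ is nonincreasing, and $\psi_j(\bar a)-\psi_j(a')\le\bar a-a'=(j+1)/n$. ∎

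#### A.3.2 Proof of Theorem 5.6

Write $\lambda:=\log(1/(1-\alpha))$ and take $n$ large. No $o(1)$ term below depends on the procedure or on $T$.

*Upper bound.* Let $m=\lceil(\alpha-\Delta)n\rceil$. Then $2\le m\le n-2$ and
$$\alpha-\Delta\le a<\bar a\le\alpha-\Delta+2/n\le\alpha-\Delta/3 .$$
By Theorem 5.1, BRC is finite and $(\alpha,\Delta)$-valid. By Corollary 5.4, its risk is at most
$$\frac{\log(3\alpha/\Delta)}{n\log(1/(1-\bar a))}=(1+o(1))\frac{\log(1/\Delta)}{n\lambda}.$$

*Lower bound, step 1: the target has little unused allowance.* Fix a finite procedure satisfying (1) on i.i.d. panels. Put $\theta:=\alpha+1/n$ and
$$f:=\limsup_{T\to\infty}\ \sup_{\mathbb P\text{ i.i.d.}}\ \mathbb P(L_T>\theta)\le\mathrm{Risk}.$$
If $f\ge(\log n)^2/n$, we are done, since $\log(1/\Delta)\le\log n$. Otherwise there is $T_0$ such that $\mathbb P(L_t>\theta)\le(\log n)^2/n$ for every $t\ge T_0$ and every i.i.d. panel. Set
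$$\Delta':=\Delta+\frac{1+(\log n)^2}n,\qquad \eta:=\Delta'\log(1/\Delta').$$
For such $t$ and panels, (1) gives
$$\mathbb E(\theta-L_t)_+=\theta-\mathbb EL_t+\mathbb E(L_t-\theta)_+\le\Delta' .$$
By Markov's inequality,
$$\mathbb P(L_t<\alpha-\eta)\le\frac1{\log(1/\Delta')}=o(1).\tag{8}$$

We also have $\log(1/\eta)=(1-o(1))\log(1/\Delta)$. Indeed, if $\Delta\ge n^{-1/2}$, then $\Delta'\le2\Delta$. Otherwise $\Delta'\le(2+(\log n)^2)\Delta$ and $\log(1/\Delta)\ge\frac12\log n$.

*Step 2: the phases.* Fix $T\ge\max\{2T_0+2,n\}$ and let
$$K:=\Bigl\lfloor\frac1\lambda\log\frac\alpha{6\eta}\Bigr\rfloor=(1-o(1))\frac{\log(1/\Delta)}\lambda .$$
Define $\tau_0:=T/2$ and $\tau_k:=(1-\alpha)\tau_{k-1}+(\alpha+3\eta)T$. Explicitly,
$$\frac{\tau_k}T=1+\frac{3\eta}\alpha-(1-\alpha)^k\Bigl(\frac12+\frac{3\eta}\alpha\Bigr),$$
so $\tau_0<\dots<\tau_K\le T$. Let $t_k:=\lfloor\tau_k\rfloor$, and let phase $I_k$ consist of the rounds in $(t_{k-1},t_k]$.

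If $L_{t_{k-1}}\ge\alpha-\eta$ and the target is missed throughout $I_k$, then
$$TL_T\ge(\alpha-\eta)t_{k-1}+t_k-t_{k-1}\ge\tau_k-1-(1-\alpha)\tau_{k-1}-\eta T=(\alpha+2\eta)T-1>\theta T.\tag{9}$$
The last inequality uses $\eta>1/n$ and $T\ge n$.

*Step 3: the panel.* Each unit draws the following variables, all independently:

- a type $c_i\in\{0,\dots,K\}$, with $\mathbb P(c_i=k)=(\log n)/n$ for each $k\ge1$;
- a height $h_i$, uniform on $\{1,\dots,n^3\}$;
- baseline scores $V_{i,t}\sim\mathrm{Unif}(0,1)$.

The type distribution is well defined because $K=O(\log n)$. With $I_0:=\varnothing$ and constants $B_{t,h}\ge0$, set
$$s_{i,t}:=V_{i,t}+B_{t,h_i}\mathbf 1\{t\in I_{c_i}\}.$$
This panel is i.i.d.

Let $A_k$ be the event that the target has type $k$ and a strictly greater height than every other unit of type $k$. The events $A_1,\dots,A_K$ are disjoint. For $t\in I_k$, on $A_k\cap\{h_n=h\}$, the input to $q_t$ involves only constants $B_{t',h'}$ with $t'<t$, or with $t'=t$ and $h'<h$. Since $q_t<\infty$, we can choose the constants in lexicographic order so that
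$$\mathbb P(A_k,\ h_n=h,\ q_t\ge B_{t,h})\le\frac1{n^5T}.$$
There are at most $n^3T$ pairs $(t,h)$. So, outside an event of probability at most $n^{-2}$, the occurrence of $A_k$ implies that the target is missed throughout $I_k$.

*Step 4: counting failures.* Fix $k$, and call a unit *fresh* if its type is not in $\{1,\dots,k-1\}$. Let $\mathcal G_k$ be generated by the seed, the baseline scores, the set of fresh units, and the types and heights of the other units. Then $L_{t_{k-1}}$ is $\mathcal G_k$-measurable.

Given $\mathcal G_k$, the fresh units are independent. Each has a uniform height and has type $k$ with a common probability $p\ge(\log n)/n$. Suppose the target is fresh. Adding independent competitors with this distribution, until there are $n$ contestants, can only lower the probability of $A_k$.

Among $n$ such contestants, there is a unique highest one of type $k$ with probability at least
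$$1-(1-p)^n-\binom n2n^{-3}\ge1-\frac2n .$$
By symmetry, $\mathbb P(A_k\mid\mathcal G_k)\ge(1-2/n)/n$ whenever the target is fresh. The target is fresh with probability at least $1-K(\log n)/n=1-o(1)$. Since $t_{k-1}\ge T_0$, (8) gives, uniformly in $k$,
$$\mathbb P(A_k,\ L_{t_{k-1}}\ge\alpha-\eta)\ge\frac{1-o(1)}n .$$
Summing over $k$ and applying (9), we obtain
$$\mathbb P(L_T>\theta)\ge(1-o(1))\frac Kn-\frac1{n^2}.$$
Such a panel exists for every large $T$. Hence $f\ge(1-o(1))\log(1/\Delta)/(n\lambda)$. ∎

### A.4 Proof of Theorem 5.8

*Reduction to the unit interval.* Let $U_{i,t}:=\bar F(\xi_{i,t})$, with distribution function $G_i$. Each $G_i$ has density at most $\kappa$, and $\sum_iG_i(u)=nu$ on $[0,1]$. Almost surely, the $U_{i,t}$ have the same ranks as the scores, and
$$e^*_{i,t}=\mathbf 1\{U_{i,t}>b_i\},\qquad b_i:=\bar F(F_i^{-1}(1-a))\in[0,1].$$

Since $\sum_{k\ne i}(1-G_k(u))\ge(n-\kappa)(1-u)$, the probability that unit $i$ is the top unit is
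$$\int\prod_{k\ne i}G_k\,dG_i\le\kappa\int_0^1e^{-(n-\kappa)(1-u)}du\le\frac\kappa{n-\kappa}\le\frac a2\le\frac14 .\tag{10}$$
The same bound holds for being the bottom unit. Both events are independent of earlier rounds.

*The potential.* Define
$$\Phi_t:=\sum_i\Bigl(\frac{M_{i,t}-at}w-b_i\Bigr)^2,$$
so that $\Phi_0\le n$. Fix a round $t$, drop it from the notation, and let $\mathbb E'$ denote expectation given earlier rounds. Put $\beta_i:=(M_{i,t-1}-W_{t-1})/w$ and $u_i:=r_i/n$, so that $\pi_i=u_i-\beta_i$. Since $\sum_i(e_i-a)=0$,
$$\Phi_t-\Phi_{t-1}=\frac2w\sum_i(\beta_i-b_i)(e_i-a)+\frac{na(1-a)}{w^2}.\tag{11}$$
Write $\beta_i=\tilde\beta_i+\beta_i^+-\beta_i^-$, where $\tilde\beta_i$ is $\beta_i$ clipped to $[-1,1]$, $\beta_i^+:=(\beta_i-1)_+$ and $\beta_i^-:=(-\beta_i-1)_+$. We bound the three resulting parts of the sum.

*Large counts.* If $\beta_i^+>0$, then $\pi_i<0$. By Lemma A.2(a), unit $i$ can then be flagged only as the top unit. So (10) gives
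$$\mathbb E'\sum_i\beta_i^+(e_i-a)\le0 .\tag{12}$$

*Small counts.* Let $\Sigma:=\sum_i\beta_i^-$. A unit with $\beta_i^->0$ has $\pi_i>1$, so at most one such unit is unflagged, by Lemma A.2(b). Suppose it is an interior unit $k$. Each of the $m-1$ flagged interior units has $\pi_i\ge\pi_k$, and hence $\beta_i^-\ge\beta_k^--1$. This gives $\Sigma\ge m(\beta_k^--1)$. In every case, therefore,
$$\sum_i\beta_i^-(1-e_i)\le\beta^-_{\mathrm{bottom}}+1+\Sigma/m .$$
Using (10), $m\ge4$ and $a\le1/2$, we get
$$\mathbb E'\sum_i\beta_i^-(a-e_i)\le\frac\Sigma4+1+\frac\Sigma4-(1-a)\Sigma\le1 .\tag{13}$$

*The clipped part.* Since $\mathbb E'e_i^*=a$, we may replace $e_i-a$ by $e_i-e_i^*$ under $\mathbb E'$. Let $c$ be the smaller of $1$ and the least centered priority of a flagged interior unit. By Lemma A.2(a), $0<c\le1$. Decompose
$$\tilde\beta_i-b_i=(\tilde\beta_i+c-u_i)+(u_i-U_i)+(U_i-b_i)-c .$$
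We multiply each term by $e_i-e_i^*$ and sum over $i$.

1. A flagged interior unit has $u_i-\tilde\beta_i=\min\{\pi_i,u_i+1\}\ge c$. An unflagged interior unit with $\pi_i\le1$ has $u_i-\tilde\beta_i=\max\{\pi_i,u_i-1\}\le c$. In both cases the product is nonpositive. By Lemma A.2(b), at most three units remain, and each contributes at most $2$. The sum is at most $6$.
2. Given $U_i$, the rank $r_i$ has mean $1+nU_i-G_i(U_i)$ and variance at most $n/4$. The second sum therefore has expectation at most $1+\sqrt n/2$.
3. The third sum equals $-H_t$, where $H_t:=\sum_i|U_i-b_i|\,\mathbf 1\{e_i\ne e_i^*\}$.
4. The fourth sum is at most $|m-\sum_ie_i^*|$, whose expectation is at most $\sqrt n/2$.

Combining these bounds with (12) and (13), and using $n\ge8$,
$$\mathbb E\sum_i(\beta_i-b_i)(e_i-a)\le-\mathbb EH_t+8+\sqrt n\le-\mathbb EH_t+4\sqrt n .$$

*Conclusion.* Sum (11) over $t\le T$ and use $\Phi_T\ge0$ to obtain
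$$\frac1{nT}\sum_{t\le T}\mathbb EH_t\le\frac w{2T}+\frac1{8w}+\frac4{\sqrt n}.\tag{14}$$
For any event $A$, the density bound gives
$$\mathbb E\bigl[|U_{i,t}-b_i|\mathbf 1_A\bigr]\ge\int_0^\infty\bigl(\mathbb P(A)-2\kappa x\bigr)_+dx=\frac{\mathbb P(A)^2}{4\kappa}.$$
Apply this with $A=\{e_{i,t}\ne e^*_{i,t}\}$ in (14). The Cauchy–Schwarz inequality over the pairs $(i,t)$ then gives the stated bound. ∎
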